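\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}

\title{Perceived and Realized Social Power in the Single-Timescale DeGroot-Friedkin Model:\\ A Nearly Maximal Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the single-timescale DeGroot-Friedkin (DF) model, a group revises its self-weights while it discusses one issue. Jia, Friedkin and Bullo showed that, over irreducible networks, the self-weights have the same limit as in the original DF model. In the original model they also measure how much each initial opinion contributes to the consensus. We show that this second property does not carry over, and that its failure can be nearly as large as possible. For every $\delta\in(0,1)$ and all large $n$, we construct a constant, irreducible, weighted directed network of $n$ individuals and initial self-weights at most $(1+\delta)/n$ with the following behavior. Every centrality score, and every self-weight at every time, is at most $n^{-1+\delta}$, yet one initial opinion has weight greater than $1-\delta$ in the consensus. The exponent $-1$ is optimal. Any one of $n^{1-\delta}$ individuals can be given this role by a change of initial condition that moves the self-weight trajectory by at most $e^{-n}$. A version without a rate in $n$ holds from exactly equal initial self-weights. In the opposite direction, over primitive networks the gap between the two kinds of power is at most a constant times the product of the mixing time and the largest self-weight, and this order is attained.
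\end{abstract}

\section{Introduction}

\paragraph*{Problem description and motivation}
The social power of an individual in an averaging process is the weight of her initial opinion in the outcome~\cite{DeGroot,Friedkin}. In the DeGroot-Friedkin (DF) model~\cite{JMFB}, a group reaches consensus on one issue after another, and each member adopts her power on one issue as her self-weight on the next. Self-weights therefore equal social powers by definition.

In the single-timescale DF model of Jia, Friedkin and Bullo~\cite{JFB} there is only one issue. The self-weights are running local estimates of power, revised during the discussion. The model thus contains two notions of power: the \emph{perceived} power recorded by the self-weights, and the \emph{realized} power with which the initial opinions enter the consensus. The theorems of~\cite{JFB} describe perceived power. Over irreducible networks it is eventually ranked by centrality, autocratic on stars, and democratic on doubly-stochastic networks. We ask how far such conclusions can be extended to realized power. A very weak extension would say that, if nobody is central and nobody ever perceives herself as powerful, then nobody decides the outcome alone. We show that even this is false.

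\paragraph*{Literature review}
The self-weight recursion was proposed independently by Xu \emph{et al.}~\cite{XLB}, who analyzed the doubly-stochastic case. Time-varying interactions are treated by Xia \emph{et al.}~\cite{XLJB} for that case and by Ye \emph{et al.}~\cite{Ye} for the original model. Tian \emph{et al.}~\cite{TianFJ} study a single-issue model with stubborn individuals, in which power is computed from the accumulated influence matrix. Closest to our question is the work of Tian \emph{et al.}~\cite{TianP}, who distinguish perceived from true power and interpret~\cite{JFB} as a perception process. For Friedkin-Johnsen networks, they give conditions under which local perceptions converge to the equilibrium of true power. Stubbornness keeps reinjecting the initial opinions in those models. Without it, the transient of the self-weights leaves a permanent trace on the consensus.

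A large group whose largest consensus weight tends to zero is called wise by Golub and Jackson~\cite{GJ}. For a constant influence matrix, this is a condition on its dominant left eigenvector; see~\cite{FD} for its robustness and~\cite{BFF} for finite-time versions. It is known that products of varying stochastic matrices need not resemble their factors. Saloff-Coste and Z\'u\~niga~\cite[Sec.~4.2]{SZ} give an unstable pair of kernels with nearly uniform invariant measures, and Huang and Kumagai~\cite{HK} obtain a ballistic walk from bounded time-dependent conductances. In these examples the sequence of matrices is prescribed from outside, and entries change by a constant amount. Here only the network and the initial condition can be chosen. The model then generates the matrices itself, and their rows all lie within $n^{-1+o(1)}$ of those of one fixed matrix. We know of no earlier example in which reflected appraisal destroys wisdom under these restrictions.

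Our proofs use several standard tools: averaging, the $\ell_1$ contraction property of monotone schemes for conservation laws~\cite{CM}, a chain of linear compartments as a delay~\cite{MacD}, and a telescoping perturbation bound for Markov chains~\cite{Mit}.

\paragraph*{Statement of contributions}
Section~\ref{sec:model} defines realized power. Section~\ref{sec:simple} gives two short results. Theorem~\ref{thm:star} shows that, from equal initial self-weights, the autocrat of a star realizes power at most $3/n$. Theorem~\ref{thm:mix} bounds the gap between perceived and realized power over primitive networks in terms of the mixing time, and shows that the bound is sharp up to a constant.

Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. On a suitable irreducible network, from a nearly democratic initial condition, one individual realizes almost all the power although all centralities and self-weights stay below $n^{-1+\delta}$. Hence the worst-case ratio of the largest realized power to the largest power ever perceived is $n^{1-o(1)}$, against a trivial upper bound of $n$. Theorem~\ref{thm:demo} is a qualitative version for the exactly democratic initial condition. Section~\ref{sec:concl} concludes, and the proofs are in the Appendices.

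\section{The single-timescale DF model and realized social power}\label{sec:model}

Let $n\geq3$, and let $\Delta_n$ be the probability simplex, with vertices $\e_1,\dots,\e_n$. A \emph{relative interaction matrix} $C$ is row-stochastic with zero diagonal; $c_{ij}$ is the relative weight that $i$ accords to $j$. If $C$ has a unique stationary distribution $c\in\Delta_n$, its entries are the \emph{centrality scores}. Put $W(x)=\diag(x)+(I_n-\diag(x))C$. The self-weights $x(t)\in\Delta_n$ and the opinions $y(t)\in\mathbb R^n$ evolve by
\begin{equation}\label{eq:model}
\begin{split}
x(t+1)&=F(x(t)),\qquad F(x)=W(x)^\top x=x^2+C^\top(x-x^2),\\
y(t+1)&=W(x(t))\,y(t),
\end{split}
\end{equation}
where squares are entrywise.

We recall two results for irreducible $C$ and non-vertex $x(0)$. If $C$ has star topology with center $1$, meaning that every edge is incident to node $1$, then $x(t)\to\e_1$~\cite[Thm.~III.1]{JFB}. Otherwise $x(t)$ converges to the unique non-vertex fixed point $x^*\in\Delta_n$, which is positive and ordered like $c$~\cite[Thm.~III.2]{JFB}. For doubly-stochastic $C$, $x^*=\one_n/n$.

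In both cases some power of $\lim_t W(x(t))$ has a positive column. All sufficiently late products of a fixed length then have a uniformly positive column, so the following limit exists.

\begin{definition}[Realized social power]
The \emph{realized social power} of a trajectory of~\eqref{eq:model} is the vector $\pi\in\Delta_n$ given by
\[
\lim_{t\to\infty}W(x(t))\cdots W(x(1))W(x(0))=\one_n\pi^\top .
\]
Equivalently, $\pi_i$ is the consensus value reached from $y(0)=\e_i$. The \emph{peak perceived power} is $\mu=\sup_{t\geq0}\max_i x_i(t)$.
\end{definition}

The consensus value lies between the smallest and the largest opinion at any time. We use this repeatedly to bound $\pi$.

\section{Realized social power over star and rapidly mixing influence networks}\label{sec:simple}

\subsection{Interactions with star topology}

Large perceived power does not imply large realized power.

\begin{theorem}[Realized power with star topology]\label{thm:star}
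Let $C$ be irreducible with star topology and center $1$, and let $x(0)=\one_n/n$. Then $x_1(t)\to1$, but $\pi_1\leq3/n$.
\end{theorem}

The center acquires almost all the self-weight in one step. During that step she replaces her opinion by an average of the others, and this average is what she then imposes.

\subsection{Rapidly mixing interactions}

For primitive $C$, let the \emph{mixing time} $\tau$ be the least $t$ such that any two rows of $C^t$ are at $\ell_1$ distance at most $1$. For even $n\geq8$ and $\gamma\in[0,1/4]$, define a symmetric matrix $C_\gamma$ by splitting the group into two halves. Each individual spreads weight $1-\gamma$ evenly over the other half, and weight $\gamma$ evenly over the rest of her own half.

\begin{theorem}[Realized power and mixing time]\label{thm:mix}
The following statements hold.
\begin{enumerate}
\item[\rm(i)] (\textbf{Upper bound:}) If $C$ is primitive and $x(0)$ is not a vertex, then $\|\pi-x^*\|_1\leq6\mu\tau$.
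\item[\rm(ii)] (\textbf{Sharpness:}) Let $C=C_\gamma$, and let $x(0)$ be uniform on the first half and zero on the second. Then $\mu=2/n$. If $\gamma=1/k$ for an integer $4\leq k\leq n$, then $\tau\leq k$ and $\|\pi-x^*\|_1\geq\frac3{40}\mu k$.
\item[\rm(iii)] (\textbf{Failure of democracy:}) For the same $x(0)$ and $\gamma=0$, the first half realizes total power $\frac12+\frac n{6n-8}>\frac23$, although $x^*=\one_n/n$.
\end{enumerate}
\end{theorem}

The equilibrium of~\cite{JFB} thus approximates realized power when $\mu\tau$ is small. In the examples of (ii) and (iii), every individual still realizes power at most $2/n$. The next section shows that much more can go wrong.

\section{Realized social power over general irreducible influence networks}\label{sec:main}

\subsection{Dictators with nearly minimal perceived power}

\begin{theorem}[Nearly maximal gap]\label{thm:main}
For every $\delta\in(0,1)$ and every sufficiently large $n$, there exist a relative interaction matrix $C\in\mathbb R^{n\times n}$ with positive off-diagonal entries, a set $\mathcal D$ of at least $n^{1-\delta}$ individuals, and a self-weight trajectory $x^v(t)$ for each $v\in\mathcal D$, with the following properties.
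\begin{enumerate}
\item[\rm(i)] (\textbf{Nearly democratic start:}) $x^v_i(0)\leq(1+\delta)/n$ for all $i$.
\item[\rm(ii)] (\textbf{No perceived leader:}) $c_i\leq n^{-1+\delta}$ and $x^v_i(t)\leq n^{-1+\delta}$ for all $i$ and all $t\geq0$.
\item[\rm(iii)] (\textbf{Dictatorship:}) Along the trajectory $x^v$, individual $v$ realizes power $\pi_v>1-\delta$.
\item[\rm(iv)] (\textbf{Indistinguishability:}) $\|x^v(t)-x^{v'}(t)\|_1\leq e^{-n}$ for all $v,v'\in\mathcal D$ and all $t\geq0$.
\end{enumerate}
\end{theorem}

Every vector in $\Delta_n$ has an entry at least $1/n$, so the exponent $-1$ in (ii) cannot be lowered. By (iv), knowing the network exactly and the whole self-weight trajectory to precision $e^{-n}$ does not reveal who decides the issue.

\begin{theorem}[Exactly democratic start]\label{thm:demo}
For every $\delta\in(0,1)$, there exist $n$ and a relative interaction matrix with positive off-diagonal entries such that $\max_ic_i\leq\delta$ and the trajectory from $x(0)=\one_n/n$ has $\mu\leq\delta$ and $\max_i\pi_i>1-\delta$.
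\end{theorem}

\begin{remark}[Comparison with the DF model]
If $\max_ix_i\leq1/2$, the stationary distribution of $W(x)$ is proportional to $(c_i/(1-x_i))_i$, and so is at most $2c$. Hence each matrix $W(x^v(t))$ in Theorem~\ref{thm:main}, used alone, gives everybody weight at most $2n^{-1+\delta}$. By induction, so does the original DF model on every issue, with the same $C$ and $x(0)$. The two models have the same equilibrium here, but only the original one is wise.
\end{remark}

\subsection{Construction of the network}\label{sec:construction}

Fix an integer $d\geq2$ and a large odd integer $z$, and set
\[
\Gamma=z^{d+1},\quad R=\Gamma^d,\quad p=R^d,\quad w=R^8,\quad M=R^9,\quad\theta=R^{-4}.
\]
Let $B\subset\Z_p$ be the Cantor-type set
\[
B=\Big\{\sum_{i=1}^dq_iR^{i-1}\;:\;q_i\in\{0,\dots,R/z-1\}\Big\},\qquad|B|=p/z^d .
\]
A \emph{ring} is a group divided into layers indexed by $\ell\in\Z_p$. Weight accorded to a layer is always split evenly among its members. The network has three parts and two small parameters $\lambda>0$ and $\epsilon\geq0$.

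\emph{The core} is a ring in which each member of layer $\ell$ accords all her weight to layer $\ell+1$. Layer $\ell$ has one member if $2\ell+1\in B$, and $w$ members otherwise. Let $\mathcal D$ be the set of members of one-member layers. Since $p$ is odd, $|\mathcal D|=|B|$. Let $b_\ell$ be the reciprocal of the size of layer $\ell$, and put
\[
\beta=\sum_\ell b_\ell\geq|B|,\qquad\nu=\frac p{w\beta}\leq R^{-7}.
\]
The stationary distribution $c^0$ of the core gives $b_\ell/p$ to each member of layer $\ell$.

\emph{The feeders} are rings indexed by $(i,m)$, with $1\leq i\leq d+1$ and $0\leq m<M$. All their layers have $w$ members. A member of layer $\ell$ of ring $(i,m)$ accords weight $1-\lambda M/p$ to layer $\ell+1$ of her own ring, and weight $\lambda M/p$ to layer $\ell+1$ of ring $(i,m-1)$. Ring $(i,-1)$ means the core.

\emph{The crowd} consists of all remaining individuals. Each spreads weight $1-\epsilon$ evenly over the rest of the crowd and accords weight $\epsilon c^0_j$ to each core member $j$.

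This network is reducible, because the core accords no weight to the other parts. A final small perturbation will make it irreducible.

We next define the initial conditions. For $1\leq i\leq d$, put
\[
L_i=R^i,\quad A_i=(R\Gamma)^i,\quad T_i=(1-3/z)L_i/A_i,\quad g_i=\lceil R^{i-1}/2\rceil,\quad\omega_i=\lceil R^{i-2}\rceil,
\]
and define $\phi^i\in\mathbb R^{\Z_p}$ by
\[
\phi^i_j=\begin{cases}A_i^2/\omega_i,&\text{if }(j-g_i)\bmod L_i\in\{0,\dots,\omega_i-1\},\\0,&\text{otherwise.}\end{cases}
\]
Let $T_{d+1}=5\theta$ and $\phi^{d+1}=p^3R^8\one_p$. Set $s_0=0$, $s_i=T_1+\dots+T_i$ and $J_i=(s_{i-1}+\theta,s_i]$, and note that $s_{d+1}<1$. Finally, let
\begin{equation}\label{eq:init}
\sigma^{i,m}(0)=\begin{cases}\phi^i/M,&\text{if }m/M\in J_i,\\0,&\text{otherwise.}\end{cases}
\end{equation}
For $v\in\mathcal D$ in layer $\ell_v$, the vector $x^v(0)$ vanishes on the core. The members of layer $\ell$ of feeder $(i,m)$ share the amount $(\lambda/\beta)\sigma^{i,m}_{-\ell-\ell_v}(0)$ equally. The total $m_0$ given to the feeders is proportional to $\lambda$ and does not depend on $v$. The crowd shares the remainder $1-m_0$ equally.

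\subsection{The averaged dynamics}

Self-weight travels around a ring in the direction of the edges, and opinions travel against it. To first order both just rotate. The slow corrections obey the following system, in which $D(a)_j=a_{j-1}^2-a_j^2$ and $\sigma^{i,M}=0$:
\begin{align}
\dot\sigma^{i,m}&=\nu D(\sigma^{i,m})+M(\sigma^{i,m+1}-\sigma^{i,m}),\label{eq:sigma}\\
\dot a&=D(a)+f,\qquad f=\sum_{i=1}^{d+1}f^i,\qquad f^i=M\sigma^{i,0},\label{eq:a}\\
\dot\eta_k&=r_k(\eta_{k-1}-\eta_k),\qquad r_k=\frac\nu p\sum_{j\in\Z_p}a_j+\frac{1-\nu}{|B|}\sum_{q\in B}a_{k-q}.\label{eq:eta}
\end{align}
Here $a$ and $\sigma$ describe the self-weights of the core and the feeders, and $\eta$ the opinions of the core. The initial data are~\eqref{eq:init}, $a(0)=0$, and $\eta(0)$ equal to the indicator of $0\in\Z_p$. The vectors $a$ and $\sigma^{i,m}$ stay nonnegative with constant total, and $0\leq\eta_k\leq1$. The solution therefore exists for all times $s\geq0$.

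\begin{lemma}[Averaging]\label{lem:avg}
Fix $d$, $z$, $v\in\mathcal D$ and $s\geq0$. Let $\epsilon=0$, $x(0)=x^v(0)$ and $y(0)=\e_v$. As $\lambda\to0$, the opinions in core layer $\ell_v+k$ at time $p\lfloor s/\lambda\rfloor$ converge to $\eta_k(s)$, for every $k\in\Z_p$.
\end{lemma}

\begin{lemma}[One opinion takes over the core]\label{lem:take}
For fixed $d\geq2$, we have $\min_k\eta_k(s_{d+1})\to1$ as $z\to\infty$.
\end{lemma}

The idea behind Lemma~\ref{lem:take} is as follows. The chosen opinion occupies an interval whose endpoints advance at the rates $r_k$. During stage $i$, that is, during $[s_{i-1},s_i]$, the feeders build plateaus of $a$ inside the gaps of $-B$ at scale $R^i$. The rear endpoint sees almost none of this self-weight and barely moves. The front endpoint sees more of it the farther it advances, so the interval grows by a factor close to $R$. Each scale reduces the density of $B$ only by the much smaller factor $z$. After $d$ stages the interval has length about $R^d$, while the rings contain only $O(R^{d+17})$ individuals. A last, uniform supply of self-weight then averages the core.

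\section{Conclusion}\label{sec:concl}

The agreement between the two DF models found in~\cite{JFB} concerns perceived power. It extends approximately to realized power when the product of the mixing time and the peak perceived power is small. Over general irreducible networks it does not: the largest realized power can exceed all perceived powers by a factor $n^{1-o(1)}$. Our networks are directed and contain very weak ties, and we have not bounded their consensus time. We also leave open whether $n^{-1+\delta}$ in Theorem~\ref{thm:main} can be replaced by $O(1/n)$, and what the best rate is in Theorem~\ref{thm:demo}.

\appendices

\section{Proof of Theorem~\ref{thm:star}}
\begin{IEEEproof}
The limit of $x_1(t)$ was recalled in Section~\ref{sec:model}. From~\eqref{eq:model}, $\sum_{j\neq1}x_j(1)=2(n-1)/n^2\leq2/n$. Take $y(0)=\e_1$, so that $y_1(1)=1/n$. Every row of $W(x(1))$ puts weight at least $1-2/n$ on node $1$. All entries of $y(2)$ are therefore at most $3/n$, and so is $\pi_1$.
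\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:mix}}
\begin{IEEEproof}
For (i), write $W_t=W(x(t))$. Then
\[
W_{T-1}\cdots W_0-C^T=\sum_{t<T}W_{T-1}\cdots W_{t+1}\diag(x(t))(I_n-C)C^t .
\]
Each row of $I_n-C$ has sum zero and $\ell_1$ norm $2$. Right multiplication by $C^\tau$ at least halves the norm of a zero-sum row. Hence $\|\pi-c\|_1\leq2\mu\sum_t2^{-\lfloor t/\tau\rfloor}=4\mu\tau$. A primitive matrix is not a star, and the fixed-point equation gives $x^*-(x^*)^2=(1-\|x^*\|_2^2)c$. Thus $\|x^*-c\|_1\leq2\|x^*\|_2^2\leq2\mu$, which proves (i).

For (ii) and (iii), let $y(0)$ be the indicator of the first half. Self-weights and opinions stay constant on each half, so $\mu=2/n$. Let $X$ be the total self-weight of the first half, and let $Y_1,Y_2$ be the opinions of the halves. One step of~\eqref{eq:model} reads
\begin{align*}
X^+&=X-(1-\gamma)(1-2/n)(2X-1),\\
Y_1^+&=Y_1-(1-\gamma)(1-2X/n)(Y_1-Y_2),\\
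Y_2^+&=Y_2+(1-\gamma)(1-2(1-X)/n)(Y_1-Y_2).
\end{align*}
So $2X(t)-1=\rho_1^t$ and $Y_1(t)-Y_2(t)=\rho_2^t$, where
\[
\rho_1=1-2(1-\gamma)(1-2/n),\qquad\rho_2=1-2(1-\gamma)(1-1/n).
\]
The mean opinion increases by $(1-\gamma)(\rho_1\rho_2)^t/n$ at step $t$. The first half therefore realizes total power
\[
\frac12+\frac{1-\gamma}{n(1-\rho_1\rho_2)}.
\]
Setting $\gamma=0$ gives (iii).

For $\gamma=1/k$, we have $-\rho_1\geq1-2\gamma-4/n\geq0$ and $-\rho_2\geq1-2\gamma-2/n$. Hence $1-\rho_1\rho_2\leq4/k+6/n\leq10/k$, and $\|\pi-x^*\|_1\geq3k/(20n)=\frac3{40}\mu k$. Finally, $C_\gamma$ has eigenvalue $2\gamma-1$ on the vector that is $\pm1$ on the two halves, and eigenvalue $-\gamma/(n/2-1)$ on vectors with zero sum on each half. Two rows of $C_\gamma^k$ are thus at distance at most $2(1-2/k)^k+4\cdot12^{-k}<1$, so $\tau\leq k$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:avg}}
\begin{IEEEproof}
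For $\epsilon=0$ the crowd is isolated. The members of a layer keep equal self-weights and equal opinions. Write $t'=t-\ell_v$. At time $t$, denote the total self-weight of layer $\ell$ by $(\lambda/\beta)a_{t'-\ell}$ in the core and by $(\lambda/\beta)\sigma^{i,m}_{t'-\ell}$ in feeder $(i,m)$. Denote the opinion of core layer $\ell$ by $\eta_{t'+\ell}$. These variables have the stated initial data, and one step of~\eqref{eq:model} is
\begin{align*}
(\sigma^{i,m})^+&=\sigma^{i,m}+\frac\lambda{w\beta}D(\sigma^{i,m})+\frac{\lambda M}p(\sigma^{i,m+1}-\sigma^{i,m})+O(\lambda^2),\\
a_j^+&=a_j+\frac\lambda\beta\big(b_{t'+1-j}\,a_{j-1}^2-b_{t'-j}\,a_j^2\big)+\frac{\lambda M}p\sum_i\sigma^{i,0}_j+O(\lambda^2),\\
\eta_k^+&=\eta_k+\frac\lambda\beta\,b_\ell\,a_{k-(2\ell+1)}(\eta_{k-1}-\eta_k),\qquad\ell=k-t'-1.
\end{align*}
Over $p$ consecutive steps, each index of $b$ runs once through $\Z_p$. Moreover, $b_\ell/\beta$ equals $\nu/p+(1-\nu)/|B|$ if $2\ell+1\in B$, and $\nu/p$ otherwise. The $p$-step map is therefore $Z\mapsto Z+\lambda G(Z)+O(\lambda^2)$, uniformly on bounded sets, where $G$ is the polynomial vector field in~\eqref{eq:sigma}--\eqref{eq:eta}. The lemma follows from the convergence of Euler's method on a bounded time interval.
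\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:take}}
\begin{IEEEproof}
Throughout, $z$ is large and implied constants depend only on $d$. We write $\|a\|=\frac1p\sum_j|a_j|$.

For nonnegative vectors $a,\tilde a$ with difference $e=a-\tilde a$,
\[
D(a)_j-D(\tilde a)_j=(a_{j-1}+\tilde a_{j-1})e_{j-1}-(a_j+\tilde a_j)e_j .
\]
Multiplying by the sign of $e_j$ and summing gives a nonpositive number. So, for constants $\gamma,\gamma'\geq0$ and any forcing $\psi$,
\begin{equation}\label{eq:contr}
\dot e=\gamma\big(D(a)-D(\tilde a)\big)-\gamma'e+\psi
\quad\Longrightarrow\quad
\tfrac{d}{ds}\|e\|\leq-\gamma'\|e\|+\|\psi\|\ \text{ a.e.}
\end{equation}

\emph{Step 1: the feeders deliver $\phi^i$ during stage $i$.}
Let $N_s$ be Poisson with mean $Ms$, and put
\[
\hat\sigma^{i,m}(s)=\frac{\phi^i}M\,\Prob\Big(\frac{m+N_s}M\in J_i\Big),\qquad\chi_i(s)=\Prob\Big(\frac{N_s}M\in J_i\Big).
\]
These vectors solve~\eqref{eq:sigma} without the term $\nu D$, with the data~\eqref{eq:init}. The entries of $D(\cdot)$ sum to zero, so $\|\sigma^{i,m}\|=\|\hat\sigma^{i,m}\|$. In particular, $\|f^i\|=\|\phi^i\|\chi_i$. Since $D$ vanishes on constant vectors, $f^{d+1}=\phi^{d+1}\chi_{d+1}$ exactly.

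At most $MT_i$ integers $m$ satisfy $m/M\in J_i$, so $\int_0^\infty\chi_i\leq T_i$. For $i\leq d$ we have $\|\phi^i\|=A_i^2/L_i\leq A_iR$, and hence
\begin{equation}\label{eq:total}
\int_0^\infty\|f^i\|\leq A_i .
\end{equation}

Let $i\leq d$. Each $\hat\sigma^{i,m}$ is a nonnegative multiple of $\phi^i$, and the multipliers sum to at most $T_i\leq L_i/A_i$. Also $\|D(\phi^i)\|=2A_i^4/(L_i\omega_i^2)$. Apply~\eqref{eq:contr} to each $\sigma^{i,m}-\hat\sigma^{i,m}$ and sum over $m$. The linear terms telescope to $-\|f^i-\phi^i\chi_i\|$, so
\begin{equation}\label{eq:spread}
\int_0^1\|f^i-\phi^i\chi_i\|\leq\nu T_i^2\|D(\phi^i)\|\leq2\nu A_i\,\Gamma^i(L_i/\omega_i)^2\leq2A_i/R^2 .
\end{equation}
The last inequality uses $\Gamma^i\leq R$, $L_i/\omega_i\leq R^2$ and $\nu\leq R^{-7}$.

For $s\leq1$, the Poisson Chernoff bound gives
\[
\Prob(|N_s/M-s|\geq\theta)\leq2e^{-M\theta^2/4}=2e^{-R/4}.
\]
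Thus, for all $i\leq d+1$,
\begin{equation}\label{eq:timing}
\chi_i\leq2e^{-R/4}\ \text{ on }[0,s_{i-1}],\qquad\chi_i\geq1-2e^{-R/4}\ \text{ on }[s_{i-1}+2\theta,s_i-\theta].
\end{equation}
We conclude that, for $i\leq d$,
\begin{equation}\label{eq:source}
\|a(s_{i-1})\|+\int_{s_{i-1}}^{s_i}\|f-\phi^i\|=O\Big(\frac{A_i}{R\Gamma}\Big).
\end{equation}
Indeed, $\|a(s_{i-1})\|=\int_0^{s_{i-1}}\|f\|$. By~\eqref{eq:total}, the earlier sources contribute at most $\sum_{i'<i}A_{i'}\leq2A_i/(R\Gamma)$. By~\eqref{eq:timing}, the later sources and the part of $f^i$ before $s_{i-1}$ contribute at most $R^{O(1)}e^{-R/4}$. By~\eqref{eq:spread} and~\eqref{eq:timing}, the integral of $\|f^i-\phi^i\|$ over stage $i$ is at most $2A_i/R^2+A_iR(3\theta+2e^{-R/4})$. All three bounds are $O(A_i/(R\Gamma))$.

\emph{Step 2: the self-weights form plateaus.}
Fix a stage $i\leq d$ and drop the index from $A,L,T,g,\omega$. Put $h=L/R$ and $H=L/z$, so that $AT=L-3H$. In Steps 2 and 3, the time $s\in[0,T]$ is measured from the start of the stage. Consider the half-line system
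\[
\dot u_j=u_{j-1}^2-u_j^2+\frac{A^2}\omega\,1_{\{j<\omega\}}\quad(j\geq0),\qquad u_{-1}=0,\qquad u(0)=0 .
\]
Induction on $j$ gives $0\leq u_j\leq A\sqrt{\min\{1,(j+1)/\omega\}}\leq A$. Let $Q_j=A^2s-\sum_{l<j}u_l$. For $j\geq\omega$,
\[
0\leq\dot Q_j=u_{j-1}^2\leq A(Q_{j-1}-Q_j).
\]
Let $N$ be Poisson with mean $As$. The functions $P_l=A\,\E(N-l)_+$ satisfy $P_0=A^2s\geq Q_{\omega-1}$ and $\dot P_l=A(P_{l-1}-P_l)$. By induction, $Q_{\omega-1+l}\leq P_l$ for all $l\geq0$. Furthermore,
\[
\E(|N-As|-H)_+\leq\frac{\E(N-As)^4}{H^3}\leq\frac{4L^2}{H^3}=\frac{4z^3}L .
\]

Put $j_0=L-H-g$. Since $H\geq g+\omega$, we have $j_0-\omega+1\geq As+H$. Therefore
\begin{equation}\label{eq:ahead}
\sum_{j_0\leq j<L}u_j+Q_L=Q_{j_0}\leq4Az^3/L .
\end{equation}
For an integer $0\leq k\leq As-H$,
\begin{equation}\label{eq:behind}
\begin{split}
\sum_{j<k}(A-u_j)&\leq\sum_{j<k+\omega-1}(A-u_j)=A(\omega-1)+A(k-As)+Q_{k+\omega-1}\\
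&\leq A(\omega-1)+A\,\E(k-N)_+\leq A(\omega-1)+4Az^3/L .
\end{split}
\end{equation}
Divided by $L$, both bounds are $O(A/(R\Gamma))$, because $(\omega-1)/L\leq R^{-2}$ and $z^3\Gamma\leq R$.

For $j\in\Z_p$, let $[j]\in\{0,\dots,L-1\}$ be the residue of $j-g$ modulo $L$, and put $\tilde u_j=u_{[j]}$. Then
\[
\dot{\tilde u}_j=D(\tilde u)_j+\phi^i_j-u_{L-1}^2\,1_{\{[j]=0\}}.
\]
The norm of the last term has time integral $Q_L/L$. So \eqref{eq:contr}, \eqref{eq:source} and \eqref{eq:ahead} give $\|a-\tilde u\|=O(A/(R\Gamma))$ throughout the stage. Together with \eqref{eq:ahead} and \eqref{eq:behind}, this yields
\begin{equation}\label{eq:plateau}
\frac1p\sum_{[j]\geq j_0}a_j=O\Big(\frac A{R\Gamma}\Big),\qquad
\frac1p\sum_{[j]<k}|a_j-A|=O\Big(\frac A{R\Gamma}\Big)\quad\text{if }k\leq As-H .
\end{equation}

\emph{Step 3: the rates.}
We claim that, for integers $k$,
\begin{align}
r_k&=O\big(A/(Rz)\big)&&\text{if }0\leq k<g,\label{eq:slow}\\
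r_k&\geq\underline r_k:=(1-1/z)A\min\{1,k/(2H)\}&&\text{if }3h/4\leq k\leq As-H.\label{eq:fast}
\end{align}
Every $q\in B$ satisfies $q\bmod L\leq H$. Also $q\bmod L=q_ih+q'$, where $q_i$ is the $i$th digit of $q$ and $0\leq q'\leq(h-1)/z$. Since $1/|B|=z^d/p$, the errors in~\eqref{eq:plateau} contribute $O(z^dA/(R\Gamma))=O(A/(Rz))$ to an average over a translate of $-B$.

If $0\leq k<g$, then $k-g-(q\bmod L)\in[-g-H,-1]$. Hence $[k-q]\geq j_0$ for every $q\in B$. Moreover, $\nu\|a\|=O(AR^{-7})$. This proves~\eqref{eq:slow}.

Now let $3h/4\leq k\leq As-H$, and consider those $q\in B$ with $q_i\leq k/h-3/4$. They satisfy $k-g-q_ih-q'\geq0$. For $h=1$ this holds because $g=1$, $q'=0$ and $q_i\leq k-1$. For $h\geq R$ it holds because $g+q'\leq3h/4$. Thus $[k-q]<k$. The proportion of such $q$ in $B$ is
\[
\min\Big\{1,\frac zR\Big\lfloor\frac kh+\frac14\Big\rfloor\Big\}\geq\min\Big\{1,\frac k{2H}\Big\},
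\]
since $\lfloor x+1/4\rfloor\geq x/2$ for $x\geq3/4$. By~\eqref{eq:plateau},
\[
r_k\geq(1-\nu)A\min\{1,k/(2H)\}-O\big(A/(Rz)\big).
\]
As $k/(2H)\geq3z/(8R)$, the relative error is $O(z^{-2})$. This proves~\eqref{eq:fast}.

\emph{Step 4: the opinion spreads.}
Let $U$ and $V$ be Markov processes on $\Z$ that jump from $k$ to $k+1$ at rate $r_{k\bmod p}$, with $U(0)=0$ and $V(0)=1$. Let them move independently until they meet and together afterwards, so that $U\leq V$. Both $\Prob(U>k)$ and $\Prob(V>k)$ solve the linear equation~\eqref{eq:eta} on $\Z$. Comparing initial data gives
\begin{equation}\label{eq:dual}
\eta_k=\sum_{k'\equiv k\ (\mathrm{mod}\ p)}\Prob(U\leq k'<V),\qquad\sum_{k\in\Z_p}\eta_k=\E(V-U).
\end{equation}
We prove by induction on $i=0,\dots,d$ that, with probability $1-o(1)$,
\begin{equation}\label{eq:ind}
U(s_i)\leq R^{i-1}/4,\qquad V(s_i)\geq(1-z^{-1/3})R^i .
\end{equation}
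The case $i=0$ is immediate. For $i\geq1$, use the notation and the clock of Step 2. By induction, we may condition on starting positions $U\leq h/8$ and $V=k_0\geq3h/4$.

By~\eqref{eq:slow}, the expected number of jumps of $U$ from states below $g$ during the stage is $O(AT/(Rz))=O(h/z)$. With probability $1-O(1/z)$ this number is less than $h/8$. In that event $U$ never reaches $g\geq h/2$, and it ends at most at $h/4$.

For $V$, put $k_1=\lceil(1-z^{-1/3})L\rceil$; we may assume $k_0<k_1$. Realize its law with independent unit exponential variables $E_k$: the process leaves $k$ when the integral of $r_k$ since its arrival reaches $E_k$. Define $S_{k_0}=0$ and
\[
S_{k+1}=\max\{S_k,(k+H)/A\}+E_k/\underline r_k .
\]
If $S_{k_1}\leq T$, then~\eqref{eq:fast} and induction on $k$ show that $V$ reaches each $k\in[k_0,k_1]$ by time $S_k$. Unroll the recursion and use $1/\min\{1,l/(2H)\}\leq1+2H/l$ to obtain
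\[
(1-1/z)AS_{k_1}\leq k_1+H+\max_{k_0\leq k<k_1}\sum_{l=k}^{k_1-1}(E_l-1)+2H\sum_{l=k_0}^{k_1-1}\frac{E_l}l .
\]
By Kolmogorov's inequality, the maximum exceeds $L/\sqrt z$ with probability at most $z/L=o(1)$. The last term has mean $O(L\log z/z)$, so it too is at most $L/\sqrt z$ with probability $1-o(1)$. Outside these exceptional events, the right side is at most $(1-4/z)L\leq(1-1/z)AT$. Hence $S_{k_1}\leq T$, which proves~\eqref{eq:ind}.

Since $V-U\geq0$ always, \eqref{eq:dual} and \eqref{eq:ind} show that the mean $\bar\eta=\frac1p\sum_k\eta_k$ satisfies $\bar\eta(s_d)=1-o(1)$.

\emph{Step 5: the last stage averages the core.}
Return to the original clock, and let $\alpha(s)=p^3R^8\int_0^s\chi_{d+1}$. The constant vector $\alpha\one_p$ solves~\eqref{eq:a} with source $f^{d+1}$ alone. By~\eqref{eq:contr} and~\eqref{eq:total}, $\|a-\alpha\one_p\|\leq\sum_{i\leq d}A_i\leq2pR$. Therefore
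\[
|r_k-\alpha|\leq2pRz^d\leq2pR^2\qquad\text{for all $k$ and all times.}
\]
It follows that $\frac d{ds}\E(V-U)\geq-4pR^2$. During the last stage, $\bar\eta$ thus decreases by at most $4R^2\cdot5\theta=o(1)$.

By~\eqref{eq:timing}, $\alpha\geq p^3R^8\theta=p^3R^4$ on $[s_d+4\theta,s_d+5\theta]$. Put $e_k=\eta_k-\bar\eta$. The Cauchy-Schwarz inequality gives $\sum_ke_k^2\leq p^2\sum_k(e_k-e_{k-1})^2$. On that time interval,
\[
\frac d{ds}\sum_ke_k^2=2\sum_kr_ke_k(e_{k-1}-e_k)
\leq-\alpha\sum_k(e_k-e_{k-1})^2+8pR^2\sum_ke_k^2
\leq-\frac{pR^4}2\sum_ke_k^2 .
\]
Hence $\sum_ke_k(s_{d+1})^2\leq p\exp(-p/2)=o(1)$. Together with $\bar\eta(s_{d+1})=1-o(1)$, this proves the lemma.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:demo}}

It remains to control the self-weights for all time and to make the network irreducible. For $x,\tilde x\in[0,1/2]^n$, not necessarily normalized,
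\[
F(x)-F(\tilde x)=W(x+\tilde x)^\top(x-\tilde x),
\]
and $W(x+\tilde x)$ is row-stochastic. Hence
\begin{equation}\label{eq:mono}
\|(F(x)-F(\tilde x))_+\|_1\leq\|(x-\tilde x)_+\|_1,\qquad\|F(x)-F(\tilde x)\|_1\leq\|x-\tilde x\|_1 .
\end{equation}
For $\gamma\in[0,1/4)$, let $\xi(\gamma)$ be the smaller root of $\xi-\xi^2=\gamma$. Then $\xi(\gamma)\leq2\gamma$ and $\xi'\geq1$. We apply $\xi$ to vectors entrywise. If $C^\top c=c$, $\max_jc_j<1/4$ and $\alpha\in[0,1]$, then $\xi(\alpha c)$ is a fixed point of $F$.

\begin{lemma}[Passing to an irreducible network]\label{lem:close}
Let $p\geq8$, and let $C$ have a unique stationary distribution $c$, with $\max_jc_j\leq1/p$. Suppose that the trajectory from $x(0)$ and $y(0)=\e_v$ satisfies, for some $t_*$,
\begin{equation}\label{eq:cert}
\max_{t\leq t_*}\max_jx_j(t)<\frac3p,\qquad\|(x(t_*)-\xi(c))_+\|_1<\frac1p,\qquad\min_jy_j(t_*)>1-\delta .
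\end{equation}
Put $C'=(1-\epsilon')C+\epsilon'(\one_n\one_n^\top-I_n)/(n-1)$. For all small $\epsilon'>0$, the centralities of $C'$ are at most $3/(2p)$, and its trajectory from $x(0)$ has $\mu\leq4/p$ and $\pi_v>1-\delta$.
\end{lemma}

\begin{IEEEproof}
By uniqueness of $c$, the stationary distribution $c'$ of $C'$ tends to $c$ as $\epsilon'\to0$. For small $\epsilon'$, we therefore have $\max_jc'_j\leq3/(2p)$, and~\eqref{eq:cert} holds for $C'$ and $c'$ by continuity. The fixed point $\xi(c')$ has entries at most $3/p$. By~\eqref{eq:mono} and induction, for all $t\geq t_*$ we have $\|(x(t)-\xi(c'))_+\|_1<1/p$ and $x_j(t)\leq4/p\leq1/2$.

The off-diagonal entries of $W(x(t))$ are then uniformly positive. Since $n\geq3$, any two rows overlap by a fixed amount, so the opinions reach consensus. The consensus value exceeds $1-\delta$ by~\eqref{eq:cert}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
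Choose $d\geq2$ with $19/(d+18)<\delta$. Given $n$, let $z$ be the largest odd integer with $R^{d+18}\leq n$. Then $R^{d+18}=(1-o(1))n$. The core and the feeders have at most $pw(1+(d+1)M)=O(R^{d+17})=o(n)$ members, so the crowd has $n_0=(1-o(1))n$ members. For large $n$,
\[
|\mathcal D|\geq R^{d-1}\geq n^{1-\delta},\qquad\frac4p\leq n^{-1+\delta},\qquad\frac1{n_0}\leq\frac{1+\delta}n<\frac1p,
\]
and Lemma~\ref{lem:take} gives $\min_k\eta_k(s_{d+1})>1-\delta/2$. Fix such an $n$.

By Lemma~\ref{lem:avg}, we can choose $\lambda$ so small that $m_0\leq e^{-n}/2$ and the following holds for $\epsilon=0$ and every $v\in\mathcal D$: from $x^v(0)$ and $y(0)=\e_v$, all core opinions exceed $1-\delta/2$ at time $t_1=p\lfloor s_{d+1}/\lambda\rfloor$. By continuity, this remains true for some $\epsilon>0$, which we now fix. The core accords no weight to outsiders, so its opinions exceed $1-\delta/2$ at all later times. Every node has a path to the core. The unique stationary distribution of the network is therefore $c^0$, extended by zero.

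We verify~\eqref{eq:cert}. Neither the crowd nor the set of feeders receives self-weight from outside. Crowd members thus have equal self-weights at most $1/n_0$, and the feeders have total self-weight at most $m_0$. Let $F_0$ be the map~\eqref{eq:model} of the core alone. The self-weights of the core obey
\[
x_{\rm core}(t+1)=F_0(x_{\rm core}(t))+(\alpha_{t+1}-\alpha_t)c^0+\psi(t).
\]
Here $\alpha_t\in[0,1]$ is the total received from the crowd up to time $t$, and the input $\psi(t)\geq0$ from the feeders satisfies $\sum_t\|\psi(t)\|_1\leq m_0$. Since $\xi'\geq1$,
\[
\xi(\alpha_{t+1}c^0)\geq F_0(\xi(\alpha_tc^0))+(\alpha_{t+1}-\alpha_t)c^0 .
\]
By~\eqref{eq:mono} and induction,
\[
\|(x_{\rm core}(t)-\xi(\alpha_tc^0))_+\|_1\leq\sum_{t'<t}\|\psi(t')\|_1\leq m_0,
\]
and all core self-weights are at most $2/p+m_0<3/p$.

All self-weights are thus below $1/2$, so every edge of $C$ keeps at least half its weight in $W(x(t))$. As every node has a path to the core, any product of $n$ non-core diagonal blocks of these matrices has row sums bounded away from $1$. Consequently, the self-weight outside the core tends to zero. So does $(1-\delta/2-y_j(t))_+$ for every $j$ outside the core. Hence~\eqref{eq:cert} holds for every sufficiently large $t_*$.

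Apply Lemma~\ref{lem:close} with one $\epsilon'$ that works for all $v\in\mathcal D$. The resulting matrix satisfies (ii) and (iii). Property (i) holds by construction. Finally, $\|x^v(0)-x^{v'}(0)\|_1\leq2m_0\leq e^{-n}$, so (iv) follows from~\eqref{eq:mono}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:demo}]
Take the reducible network of the previous proof, with $n$ so large that $4/p\leq\delta$. Since $1,3\in B$, core layers $0$ and $1$ consist of single individuals $v$ and $v'$, and $v$ accords all her weight to $v'$. Let $(x(t),y(t))$ be the trajectory from $(x^v(0),\e_v)$. Choose $t_*$ such that~\eqref{eq:cert} holds at both $t_*$ and $t_*+1$.

Add $N$ newcomers. Each accords weight $x^v_j(0)$ to every old individual $j$, and nobody accords weight to them. The unique stationary distribution is still $c^0$, extended by zero. Start the enlarged group from equal self-weights and from the opinion vector $\e_{v'}$, and let $N\to\infty$.

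At time $1$, the self-weights of the old individuals converge to $x^v(0)$. From then on, the newcomers hold total self-weight at most $N/(n+N)^2$. So, for each fixed $t$, the old self-weights at time $t+1$ converge to $x(t)$.

At time $1$, the opinion of $v$ is $1-1/(n+N)$ and all other opinions are nonnegative. The old opinions at time $t_*+1$ therefore have lower limit at least $y(t_*)$, entrywise. The self-weights of the newcomers tend to zero, so one step later all opinions exceed $1-\delta$ when $N$ is large. Thus the enlarged network satisfies~\eqref{eq:cert} at time $t_*+2$ for the individual $v'$, and Lemma~\ref{lem:close} completes the proof.
\end{IEEEproof}

\end{document}
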